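# Quantization without Feedback for Computing Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized dual methods compute a semi-discrete Wasserstein barycenter on $n$ atoms from a number of samples linear in $n$, although they reduce each sample to one index. That index depends on the current dual iterate. We ask what happens when all quantizers must be fixed before any message is received. For small fixed accuracy, constant batch size and $b\le n/\ln n$ bits per message, the optimal number of samples is shown to be $\exp(\Theta(\min\{\sqrt n,\,n/b\}))$. The lower bound covers arbitrary quantizers and rests on a contraction inequality for complex-valued couplings. For the quadratic cost and accuracy $\varepsilon$, $O(\varepsilon^{-2}\ln n)$ bits per sample allow polynomial sample complexity, and the exponent $2$ cannot be lowered.

## 1 Introduction

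The Wasserstein barycenter (WB) [1] averages probability distributions in a way that respects the geometry of the underlying space. In large applications the distributions belong to different agents and are available only through samples. This has motivated stochastic dual methods for the semi-discrete problem, where the barycenter is supported on $n$ fixed atoms [9, 22].

Krawtschenko, Uribe, Gasnikov and Dvurechensky [13] made the messages in these methods very short. The gradient of an agent's dual function is a probability vector, so the agent can transmit an index drawn from it. A sample carries $n$ transportation costs, yet it can be replaced by $\lceil\log_2 n\rceil$ bits and discarded. The number of samples remains linear in $n$.

This quantizer works in a closed loop. The dual variable acts as a vector of prices, the index is the atom that the sample prefers at these prices, and the prices depend on earlier messages. An *open-loop* quantizer, chosen in advance, would allow data to be compressed when they are recorded, before the other agents are even known. We ask: **can samples be quantized first and the barycenter computed afterwards, and at what cost in samples?**

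Our **contributions** are the following.

- We determine the open-loop sample complexity up to a constant in the exponent. With $b\le n/\ln n$ bits per message, constant batch size and small fixed accuracy, it is $\exp(\Theta(\min\{\sqrt n,n/b\}))$. Polynomial complexity therefore takes $\Theta(n/\ln n)$ bits per message, whereas $\lceil\log_2n\rceil$ suffice with feedback.
- We show that the quantizer of [13], at the best prices fixed in advance, needs $\exp(\Theta(\sqrt n))$ samples.
- We prove a general bound for quantized products of complex-valued couplings. It handles messages longer than $\sqrt n$ and messages computed from several samples.
- For the quadratic cost, we show that the $O(\varepsilon^{-2}\ln n)$ bits of a random projection are optimal in the exponent of $\varepsilon$.

**Related works:** The quantizer of [13] was extended to general convex problems in [16], again with feedback. Without quantization, polynomially many samples suffice [18]. For scalar mean estimation, fixed one-bit quantizers are as good as adaptive ones [14].

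The closest lower bounds are those of Dagan and Feldman [7]. They prove exponential lower bounds for non-interactive convex optimization through statistical queries, a reduction that loses a factor exponential in $b$. Factorization norms [10] and the approximate-degree method for disjointness [19, 20] have the same loss. Combined with our reduction, these tools would give the exponent $\sqrt n$ for single samples and $b=o(\sqrt n)$. They give nothing for $b\gg\sqrt n$ and do not treat batches.

The exponent $n/b$ is known for encoders that *reveal* about $b$ coordinates. It appears in lossy population recovery [8, 15, 17] and in the degree–weight trade-off for the AND function [3]. Our upper bounds use population recovery, and our lower bound shows that arbitrary encoders do no better. The scale $\sqrt n$ also appears in learning random utility models from small menus [6]. Hypercontractivity was used for one-way communication in [11], and its complex form goes back to [2, 23]. We know of no earlier bounds for open-loop WB computation.

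Section 2 sets up the problem and summarizes the results. Section 3 reduces the problem to estimating dual functions. Section 4 contains the general inequality. Section 5 gives the algorithm and the main theorems, and Section 6 lists what remains open. All proofs are in the appendix.

**Notations:** $S_1(n)$ is the probability simplex, $e_l$ is the $l$-th unit vector, and $\mathrm i$ is the imaginary unit. Throughout, $n\ge2$, $0<\varepsilon\le1/3$, $d=n-1$, $[d]=\{1,\dots,d\}$ and $\ell=\ln(1/\varepsilon)$. Constants in $O(\cdot)$ are absolute unless a parameter is declared fixed.

## 2 Problem Statement and Results

There are $m\ge2$ agents. Agent $i$ can draw independent samples from an unknown distribution $\mu_i$ on a space $\mathcal Y$. Moving a unit of mass from $y$ to the atom $z_l$ has a known cost $c_l(y)\in[0,1]$. For $p\in S_1(n)$, let $\mathcal W(\mu,p)$ be the minimum of $\mathbb E\,c_\xi(Y)$ over couplings of $Y\sim\mu$ and $\xi\sim p$. The WB problem is

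$$F^*=\min_{p\in S_1(n)}F(p),\qquad F(p)=\frac1m\sum_{i=1}^m\mathcal W(\mu_i,p).$$

Entropic regularization with parameter $\gamma$ changes $F$ by a constant plus at most $\gamma\ln n$. Our results therefore transfer to the regularized problem when $\gamma\ln n$ is a small multiple of $\varepsilon$.

A protocol with output $\hat p\in S_1(n)$ is *$\varepsilon$-accurate* if, for all input distributions,

$$\mathbb E F(\hat p)-F^*\le\varepsilon.\tag{1}$$

Our lower bounds hold even under the weaker requirement

$$F(\mathbb E\hat p)-F^*\le\varepsilon,\tag{2}$$

which is the type of guarantee used in [13].

**Definition 1.** An *open-loop $(M,b)$-protocol* has a public random seed, independent of the samples. The seed determines agents $i_1,\dots,i_T$ and measurable maps $Q_1,\dots,Q_T:\mathcal Y^M\to\{0,1\}^b$. For each $t$, agent $i_t$ applies $Q_t$ to $M$ fresh samples and broadcasts the result. The output is any function of the seed and the messages. The protocol uses $N=MT$ samples.

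**Remark 1.** Computation is unrestricted and everyone hears every message, so the lower bounds apply to every network. Private randomness can be included in the seed. The parameter $b$ counts all bits ever extracted from a batch: storing a sample and transmitting it over many rounds corresponds to a larger $b$.

For comparison, we record a version of the closed-loop bound of [13] under criterion (1).

**Proposition 1.** *With feedback, there is an $\varepsilon$-accurate protocol that uses $m\lceil n/\varepsilon^2\rceil$ samples and sends one index per sample.*

**Table 1.** Number of samples as $n\to\infty$, for small fixed $\varepsilon$.

| Quantizer | Batch size | Samples |
|---|---|---|
| Index at updated prices ([13], Proposition 1) | $1$ | $O(mn)$ |
| Indices at prices fixed in advance | at least the number of indices sent | $\exp(\Theta(\sqrt n))$ |
| Best open-loop, $1\le b\le\sqrt n$ | constant | $\exp(\Theta(\sqrt n))$ |
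| Best open-loop, $\sqrt n\le b\le n/\ln n$ | constant | $\exp(\Theta(n/b))$ |
| Best open-loop, $b=1$ (Appendix I) | a large polynomial in $n$ | $n^{O(1)}$ |

## 3 Duality and Quantization

An open-loop agent does not know at which prices its dual function will be needed. We therefore estimate this function at all prices at once.

### 3.1 Duality of the WB problem

Kantorovich duality gives

$$\mathcal W(\mu,p)=\max_{\lambda\in\mathbb R^n}\Big\{\langle\lambda,p\rangle-\mathbb E\max_l\big(\lambda_l-c_l(Y)\big)\Big\}.\tag{3}$$

Raising every price to at least $\max_l\lambda_l-1$ does not change the inner maximum. So we may assume that all prices are within $1$ of each other and that $\lambda_n=0$. In particular,

$$|\mathcal W(\mu,p)-\mathcal W(\mu,p')|\le\tfrac12\|p-p'\|_1.\tag{4}$$

Given a sample $Y$, the quantizer of [13] draws an index $\xi$ with probabilities proportional to $\exp((\lambda_l-c_l(Y))/\gamma)$. Equivalently,

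$$\xi=\arg\max_l(\lambda_l-\tilde c_l),\qquad\tilde c_l=c_l(Y)-\gamma G_l,\tag{5}$$

where the $G_l$ are independent standard Gumbel variables. We allow $\gamma=0$, break ties in favor of the largest index, and let the price $-\infty$ exclude an atom. The batched version of [13] averages these probabilities over $M_1$ samples and draws $M_2$ indices.

Let $J=\lceil32/\varepsilon\rceil$ and $\mathcal J=\{-J,\dots,J\}$. For $l\in[d]$, let $\Delta_l$ be $\lfloor J(\tilde c_l-\tilde c_n)\rfloor$ clipped to $\mathcal J$. The discretized dual function is

$$\psi_\mu(\mathbf j)=\frac1J\,\mathbb E\max\Big\{0,\ \max_{l\le d}(j_l-\Delta_l)\Big\},\qquad\mathbf j\in\mathcal J^d.\tag{6}$$

**Lemma 1.** *Let $\gamma\le\varepsilon/(48\ln n)$. There is $m'=O(n\ell/\varepsilon^2)$ with the following property. Draw agents $I_1,\dots,I_{m'}$ independently and uniformly, and suppose that $\mathbb E\|\hat\psi_a-\psi_{\mu_{I_a}}\|_\infty\le\varepsilon/4$ for each $a$. Then (1) holds for*

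$$\hat p\in\arg\min_{p\in S_1(n)}\frac1{m'}\sum_{a=1}^{m'}\max_{\mathbf j\in\mathcal J^d}\Big\{\frac1J\sum_{l\le d}j_lp_l-\hat\psi_a(\mathbf j)\Big\}.\tag{7}$$

### 3.2 Quantization at random prices

A maximum of $d$ numbers can be estimated from a random fraction of them. The tool is the following form of lossy population recovery [8, 15, 17], for which we include a short proof.

**Lemma 2.** *For $0<\nu\le1/3$ and $0<\delta<1$, there are real numbers $g_0,g_1,\dots$ with $|g_k|\le2\delta^{-1/\nu}$ such that*

$$\big|\mathbb E\,g_{\mathrm{Bin}(s,\nu)}-\mathbf 1\{s=0\}\big|\le\delta\quad\text{for all integers }s\ge0.$$

For $\nu=1$ we take $g_k=\mathbf 1\{k=0\}$. The next lemma replaces the inspected coordinates by one bit of the index (5).

**Lemma 3.** *Let $A\subseteq[d]$ and let $\mathbf k$ be uniform on $\mathcal J^A$. Set $\lambda_n=0$, set $\lambda_l=k_l/J$ if $l\in A$ and $k_l>-J$, and set all other prices to $-\infty$. For every $\Psi:\mathcal J^A\to\mathbb R$, there is a function of $\mathbf k$ and $\mathbf 1\{\xi=n\}$ that is bounded by $(4J+2)^{|A|}\|\Psi\|_\infty$ and has conditional mean $\Psi(\Delta_A)$ given $\Delta$.*

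## 4 A General Bound for Quantized Complex Couplings

Let $\mathcal X$ and $\mathcal U$ be finite sets, with a distinguished element $0\in\mathcal X$. Think of $x\in\mathcal X$ as one coordinate of the encoder's data, and of $u\in\mathcal U$ as a hidden parameter of that coordinate. We will continue their joint law analytically, so we allow it to take complex values.

**Assumptions 1.** The array $P:\mathcal X\times\mathcal U\to\mathbb C$ and the number $r\in(1,2]$ satisfy:

- (a) The marginals $\alpha(x)=\sum_uP(x,u)$ and $\beta(u)=\sum_xP(x,u)$ are probability vectors, and $\beta>0$.
- (b) $\sum_u|P(x,u)|\le\sqrt r\,\alpha(x)$ for every $x\ne0$.
- (c) $\sum_{x\ne0}|P(x,u)|\le\beta(u)/2$ for every $u$.

**Theorem 1.** *Under Assumptions 1, for every $d$ and every map $Q:\mathcal X^d\to\{0,1\}^b$,*

$$\sum_{s\in\{0,1\}^b}\ \sum_{\mathbf u\in\mathcal U^d}\Big|\sum_{\mathbf x:\,Q(\mathbf x)=s}\ \prod_{l=1}^dP(x_l,u_l)\Big|\le2^{\,b(1-1/r)}.$$

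Before quantization, the total variation of the product array can grow exponentially in $d$. After quantization, it is controlled by the number of bits alone. In our application, an imaginary shift of size $y$ gives $1-1/r=O(y^2)$ for a fixed batch size. This quadratic dependence produces the exponent $n/b$.

## 5 Proposed Algorithm and Analysis

Algorithm 1 combines the lemmas of Section 3. Put $\delta=\varepsilon/24$, $b_0=\lceil\log_2(2J+1)\rceil$ and $\nu_0=\sqrt{6\ln(1/\delta)/d}$. With $g$ from Lemma 2, define

$$\Psi_{\mathbf j,A}(\Delta_A)=\frac{\mathbf 1\{|A|\le2\nu d\}}{J}\sum_{v=1}^{2J}\Big(1-g_{\#\{l\in A:\ j_l-\Delta_l\ge v\}}\Big).\tag{8}$$

**Algorithm 1: Open-loop computation of a WB**

1. If $\nu_0>1/3$, set $\nu=1$. Otherwise set $\nu=\nu_0$ in Case A and $\nu=\min\{1/3,\ b/(2db_0)\}$ in Case B.
2. Draw $I_1,\dots,I_{m'}$ from the seed.
3. For each $a$, repeat $T_0$ times. The seed puts each $l\in[d]$ in a set $A$ independently with probability $\nu$, and agent $I_a$ draws a fresh sample.
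   - **Case A) One bit.** The agent sends $\mathbf 1\{\xi=n\}$ at the random prices of Lemma 3.
   - **Case B) $b$ bits.** The agent sends $\Delta_A$ if $|A|\le2\nu d$, and a fixed string otherwise.
4. Let $\hat\psi_a(\mathbf j)$ be the average of (8) over the $T_0$ messages. In Case A, use its estimate from Lemma 3.
5. Output (7).

**Theorem 2.** *Let $\gamma\le\varepsilon/(48\ln n)$. For a suitable $T_0$, Algorithm 1 is an $\varepsilon$-accurate open-loop protocol with $M=1$ and the following number of samples.*

***Case A.*** *With one bit per message, $\ln N=O(\sqrt n\,\ell^{3/2})$.*

***Case B.*** *With $b\ge3db_0\nu_0=\Theta(\sqrt n\,\ell^{3/2})$ bits per message, $\ln N=O(n\ell^2/b+\ln(n/\varepsilon))$.*

Our main result shows that no quantizer improves the dependence on $n$ and $b$.

**Theorem 3.** *Let $m\ge2$, $M,b\ge1$ and $\varepsilon\le1/(100M)$, and suppose that $\bar n=(n-1)/(M^4\ln(4M))\ge8$. There is a cost for which every open-loop $(M,b)$-protocol satisfying (2) uses*

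$$N\ge\frac1{25}\exp\Big(\frac1{512}\min\Big\{\sqrt{\bar n},\ \frac{\bar n}b\Big\}\Big)$$

*samples.*

Fix $M$ and $\varepsilon\le1/(100M)$. A protocol may ignore all but one sample of a batch, so Theorem 2 also applies to batch size $M$. Hence, in the worst case over costs, the optimal number of samples satisfies

$$\ln N=\Theta\big(\min\{\sqrt n,\ n/b\}\big),\qquad1\le b\le n/\ln n.$$

Both batch schedules of [13] have $M_1=M_2$. The next statement covers them, however large the batches become.

**Corollary 1.** *Suppose that all messages come from the quantizer of [13], with any $\gamma\ge0$, and that the prices and the batch sizes $M_2\le M_1$ are determined by the seed. Then (2) with $\varepsilon\le1/200$ requires $\exp(\Omega(\sqrt n))$ samples in the worst case, as $n\to\infty$.*

Case A attains this bound for fixed $\varepsilon$ and $\gamma\le\varepsilon/(48\ln n)$. For the quadratic cost, random projections help, and the accuracy takes over the role of $n$.

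**Theorem 4.** *Let the samples and atoms lie in a Euclidean unit ball, and let $c_l(y)=\frac14\|y-z_l\|_2^2$.*

*(i) In any dimension, there is an $\varepsilon$-accurate open-loop $(1,b)$-protocol with $b=O(\varepsilon^{-2}\ln n)$ and $N=O(n^2\ell^2/\varepsilon^4)$.*

*(ii) Fix $\eta>0$. For all sufficiently small $\varepsilon$, there are $n\le\varepsilon^{-O(1)}$ atoms in dimension $O(\varepsilon^{-2})$ for which every open-loop $(1,b)$-protocol satisfying (2) has $b+\log_2N\ge\varepsilon^{-2+\eta}$.*

Part (i) applies the standard sign sketch [5]. Part (ii) uses Sherstov's theorem on DNF formulas [21] and his pattern-matrix construction [20].

## 6 Discussion and Future Work

The short messages of [13] owe their efficiency to the updated prices. Without feedback, polynomial sample complexity requires keeping a nearly linear number of bits from each sample, and constant batches do not change this.

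Three questions remain. First, our bounds match for fixed $\varepsilon$, but in general their exponents differ by powers of $\ln(1/\varepsilon)$. Second, the critical batch size is unknown. At $\varepsilon=1/n$ and $b=1$, Theorem 3 excludes polynomial complexity for $M\le n^{1/4-\eta}$, while Appendix I attains it only for a much larger power of $n$. Third, we do not know the effect of a small constant number of price updates. Our upper bounds count samples only, and we claim no efficient implementation of (7).

## A Proof of Proposition 1

Start from $\lambda_i^0=0$. In round $k=0,\dots,R-1$, agent $i$ broadcasts the index $\xi_i^k$ from (5), with $\gamma=0$ and prices $\lambda_i^k$, and sets

$$\lambda_i^{k+1}=\lambda_i^k-h\Big(e_{\xi_i^k}-\frac1m\sum_je_{\xi_j^k}\Big).$$

Let $\hat p_i$ be its normalized histogram, and output $\hat p=\frac1m\sum_i\hat p_i$. We have $\sum_i\lambda_i^k=0$ and $\lambda_i^R=-hR(\hat p_i-\hat p)$. Expanding $\sum_i\|\lambda_i^{k+1}\|_2^2$ and telescoping gives

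$$\frac1{mR}\sum_{i,k}[\lambda_i^k]_{\xi_i^k}\le\frac h2-\frac{hR}{2m}\sum_i\|\hat p_i-\hat p\|_2^2.$$

Let $p^*$ be optimal. By (3), the conditional mean of the cost minus the price of the chosen atom is at most $\mathcal W(\mu_i,p^*)-\langle\lambda_i^k,p^*\rangle$. So the expected average cost is at most $F^*$ plus the expectation of the right-hand side above.

Let $\bar p_i$ be the average of the conditional laws of the $\xi_i^k$. By convexity, the same quantity bounds $\frac1m\sum_i\mathbb E\mathcal W(\mu_i,\bar p_i)$. Orthogonality of martingale increments gives $\mathbb E\|\hat p_i-\bar p_i\|_1\le\sqrt{n/R}$. By (4) and $\frac{\sqrt n}2t-\frac{hR}2t^2\le\frac n{8hR}$,

$$\mathbb EF(\hat p)-F^*\le\frac h2+\frac n{8hR}+\frac12\sqrt{\frac nR}.$$

Take $h=\frac12\sqrt{n/R}$ and $R=\lceil n/\varepsilon^2\rceil$. ∎

## B Proof of Lemma 1

By (3),

$$\mathcal W(\mu,p)-\mathbb Ec_n(Y)=\max_{\lambda\in[-1,1]^d}\Big\{\sum_{l\le d}\lambda_lp_l-\mathbb E\max\big\{0,\max_{l\le d}(\lambda_l-c_l+c_n)\big\}\Big\}.$$

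Rounding $\lambda$ down to the grid $\mathcal J^d/J$ loses at most $1/J$. Also $|\Delta_l/J-(c_l-c_n)|\le1/J+\gamma|G_l-G_n|$. We have $\mathbb E\max_lG_l\le\ln n+0.58$, and Jensen's inequality gives $\mathbb E\max_l(-G_l)\le\ln n$. Hence $\mathbb E\max_l|G_l-G_n|\le3\ln n$.

So each maximum in (7) differs from $\mathcal W(\mu_{I_a},p)-\mathbb E_{\mu_{I_a}}c_n$, uniformly in $p$, by at most

$$2/J+3\gamma\ln n+\|\hat\psi_a-\psi_{\mu_{I_a}}\|_\infty.$$

This has expectation at most $3\varepsilon/8$.

The simplex has an $(\varepsilon/16)$-net in $\ell_1$ of size $\exp(O(n\ell))$. By (4) and Hoeffding's inequality, a suitable $m'=O(n\ell/\varepsilon^2)$ gives

$$\mathbb E\sup_p\Big|\frac1{m'}\sum_a\mathcal W(\mu_{I_a},p)-F(p)\Big|\le\frac\varepsilon8.$$

Up to a term independent of $p$, the objective in (7) therefore approximates $F$ with expected uniform error at most $\varepsilon/2$. The excess value of its minimizer is at most twice the uniform error. ∎

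## C Proofs of Lemmas 2 and 3

**Lemma 2.** Put $a=\ln(1/\delta)/\nu$. For $|w|<1$, define

$$E(w)=\exp\Big(a\Big(1-2\nu-\frac{1+w}{1-w}\Big)\Big),\qquad g(w)=\frac{\nu(1-E(w))}{\nu+(1-\nu)w}=\sum_{k\ge0}g_kw^k.$$

The denominator vanishes at $w=-\nu/(1-\nu)$, where $E=1$, so $g$ is analytic in the disc. In the disc $|E|\le e^a$, and on the unit circle the denominator has modulus at least $1-2\nu\ge\nu$. Cauchy's estimate on circles of radius tending to $1$ gives $|g_k|\le1+e^a\le2\delta^{-1/\nu}$.

For $|z|<1$, put $w=\nu z/(1-(1-\nu)z)$, so that $|w|<1$. Then

$$\sum_{s\ge0}z^s\,\mathbb Eg_{\mathrm{Bin}(s,\nu)}=\frac{g(w)}{1-(1-\nu)z}=1-E(w).$$

Since $\frac{1+w}{1-w}=1-\nu+\nu\frac{1+z}{1-z}$, we have $|E(w)|\le e^{-a\nu}=\delta$. Cauchy's estimate in $z$ finishes the proof. ∎

**Lemma 3.** At these prices, $\xi=n$ if and only if $\mathbf k\le\Delta_A$ coordinatewise. Extend $\Psi$ by zero outside $\mathcal J^A$ and put

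$$\partial\Psi(\mathbf k)=\sum_{B\subseteq A}(-1)^{|B|}\Psi(\mathbf k-\mathbf 1_B).$$

Telescoping gives $\sum_{\mathbf k\le\Delta_A}\partial\Psi(\mathbf k)=\Psi(\Delta_A)$. So $(2J+1)^{|A|}\,\partial\Psi(\mathbf k)\,\mathbf 1\{\xi=n\}$ has both required properties. ∎

## D Proof of Theorem 1

Define $(\mathsf Pf)(u)=\beta(u)^{-1}\sum_xP(x,u)f(x)$. We first show that

$$\|\mathsf Pf\|_{L^r(\beta)}\le\|f\|_{L^r(\alpha)}\quad\text{for all }f:\mathcal X\to\mathbb C.\tag{9}$$

We use Bonami's two-point inequality [4]: for $1\le r\le2$,

$$\Big(\Big|\frac{v+v'}2\Big|^2+(r-1)\Big|\frac{v-v'}2\Big|^2\Big)^{r/2}\le\frac{|v|^r+|v'|^r}2.\tag{10}$$

The real case implies the complex one. Indeed, the bracket equals $\frac r4(|v|^2+|v'|^2)+\frac{2-r}2\operatorname{Re}(v\overline{v'})$, which can only grow when $v,v'$ are replaced by their moduli.

By (b), a row $x\ne0$ with $\alpha(x)=0$ vanishes and can be deleted. For each remaining $x\ne0$, put

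$$s_x=\sum_u|P(x,u)|\ge\alpha(x),\qquad q_x(u)=\frac{|P(x,u)|}{s_x},\qquad Z_x(u)=\frac{P(x,u)}{\alpha(x)q_x(u)}-1,$$

with $Z_x=0$ where $q_x=0$. By (a) and (b),

$$\mathbb E_{q_x}Z_x=0,\qquad\mathbb E_{q_x}|Z_x|^2=\frac{s_x^2}{\alpha(x)^2}-1\le r-1.$$

Since $\alpha(x)q_x(u)\le|P(x,u)|$, condition (c) gives

$$R(u):=\beta(u)-2\sum_{x\ne0}\alpha(x)q_x(u)\ge0.$$

Write $f_x^\pm=(f(x)\pm f(0))/2$. Then

$$\begin{aligned}\beta(u)\,\mathsf Pf(u)&=\beta(u)f(0)+2\sum_{x\ne0}P(x,u)f_x^-\\&=R(u)f(0)+\sum_{x\ne0}2\alpha(x)q_x(u)\big(f_x^++Z_x(u)f_x^-\big).\end{aligned}$$

The weights in the last line are nonnegative and sum to $\beta(u)$. By convexity,

$$\|\mathsf Pf\|_{L^r(\beta)}^r\le(2\alpha(0)-1)|f(0)|^r+\sum_{x\ne0}2\alpha(x)\,\mathbb E_{q_x}|f_x^++Z_xf_x^-|^r.$$

By Jensen's inequality and (10), the last expectation is at most

$$\big(|f_x^+|^2+(r-1)|f_x^-|^2\big)^{r/2}\le\tfrac12\big(|f(x)|^r+|f(0)|^r\big).$$

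Substituting proves (9).

Applying (9) to one coordinate at a time shows that $\mathsf P^{\otimes d}$ is a contraction from $L^r(\alpha^{\otimes d})$ to $L^r(\beta^{\otimes d})$. The sum in the theorem therefore equals

$$\sum_s\big\|\mathsf P^{\otimes d}\mathbf 1_{\{Q=s\}}\big\|_{L^1(\beta^{\otimes d})}\le\sum_s\alpha^{\otimes d}(Q=s)^{1/r}\le2^{\,b(1-1/r)},$$

where the last step is Hölder's inequality. ∎

## E Proof of Theorem 2

Consider $t$ i.i.d. random vectors indexed by $\mathcal J^d$, with entries in $[-B,B]$. Hoeffding's maximal inequality gives

$$\mathbb E\|\text{average}-\text{mean}\|_\infty=O\big(B\sqrt{n\ell/t}\big).\tag{11}$$

Fix $\Delta$ and $\mathbf j$, and let $s_v=\#\{l\le d:j_l-\Delta_l\ge v\}$. The maximum in (6) equals $\sum_{v=1}^{2J}\mathbf 1\{s_v>0\}$, and the corresponding count in (8) has law $\mathrm{Bin}(s_v,\nu)$.

If $\nu=1$, then (8) is unbiased and bounded by $2$. Otherwise $\nu_0\le\nu\le1/3$ in both cases. Without its cutoff, (8) has bias at most $2\delta$ and is bounded by $6\delta^{-1/\nu}$. By Chernoff's bound, the cutoff acts with probability at most $e^{-\nu d/3}\le\delta^{2/\nu}$. The total bias is thus at most $2\delta+6\delta^3\le\varepsilon/8$.

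Let $B$ bound the quantity averaged in step 4. By (11), $T_0=O(B^2n\ell/\varepsilon^2)$ gives the hypothesis of Lemma 1. Hence

$$\ln N=\ln(m'T_0)=O(\ln B+\ln(n/\varepsilon)).$$

In Case A, we have $\nu\le3\nu_0$ and $\ell/\nu=O(\sqrt{n\ell}+\ell)$. Lemma 3 gives $\ln B=O(\ell/\nu+\nu d\ell)=O(\sqrt n\,\ell^{3/2})$.

In Case B, $\ln B=O(\ell/\nu)=O(n\ell^2/b+\ell)$. If $\nu\le1/3$, a message has at most $2\nu db_0\le b$ bits. If $\nu=1$, it has $db_0<3db_0\nu_0\le b$ bits. ∎

## F Proof of Theorem 3

We construct two instances that differ by a small rotation of a hidden angle and have different barycenters. The law of a message is a periodic function of the rotation, with a short period. Theorem 1 bounds this function in a complex strip, which forces it to be almost constant.

**Lemma F1.** *Let $R$ be a trigonometric polynomial of degree at most $D<K$, nonnegative on $\mathbb R$, with constant coefficient $R_0$. For every $\phi\in\mathbb C$,*

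$$\frac1K\sum_{j=0}^{K-1}R\Big(\phi+\frac{2\pi j}K\Big)=R_0,\qquad\frac1K\sum_{j=0}^{K-1}\Big|R\Big(\phi+\frac{2\pi j}K\Big)\Big|\le R_0\cosh(D\operatorname{Im}\phi).$$

*Proof.* The identity follows by summing roots of unity. By the Fejér–Riesz theorem and analytic continuation, $R(\phi)=A(e^{\mathrm i\phi})\overline{A(e^{\mathrm i\bar\phi})}$ for some $A(z)=\sum_{k=0}^Da_kz^k$ with $\sum_k|a_k|^2=R_0$. Put $y=\operatorname{Im}\phi$. Cauchy–Schwarz and the discrete Parseval identity bound the second average by

$$\Big(\sum_k|a_k|^2e^{(D-2k)y}\Big)^{1/2}\Big(\sum_k|a_k|^2e^{-(D-2k)y}\Big)^{1/2}\le\sum_k|a_k|^2\cosh((D-2k)y).$$

This is at most $R_0\cosh(Dy)$. ∎

**Step 1: a barycenter weight encodes a disjointness probability.** Identify a point of $\mathcal Y$ with its cost vector. Let $S\subseteq[d]$, and let $x\in\{0,1\}^d$ be random. Give $\lfloor m/2\rfloor$ agents the law of

$$(1-x_1,\ \dots,\ 1-x_d,\ 1/2).$$

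Give the others the deterministic cost vector that is $0$ on $S\cup\{n\}$ and $1$ elsewhere. Put $\omega=\lfloor m/2\rfloor/m\in[1/3,1/2]$. Then $F(p)$ is the minimum, over couplings of $x$ and $\xi\sim p$, of

$$\mathbb E\big[\omega\,c_\xi(x)+(1-\omega)\mathbf 1\{\xi\notin S\cup\{n\}\}\big].$$

In this expression atom $n$ costs $\omega/2$. An atom $l\le d$ costs $0$ if $l\in S$ and $x_l=1$, and at least $\omega$ otherwise.

Let $\mathcal E$ be the event that $x_l=0$ for all $l\in S$. The value $F^*$ is attained by choosing a cheapest atom for each $x$. Any choice with $\mathbf 1\{\xi=n\}\ne\mathbf 1_{\mathcal E}$ costs at least $\omega/2$ more. Consequently,

$$F(p)-F^*\ge\tfrac16\,|p_n-\mathbb P(\mathcal E)|.\tag{12}$$

To obtain distributions with densities, replace each cost vector by an interval on which the cost is constant. The position within the interval is independent noise and can be included in the seed.

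**Step 2: the two instances.** Put

$$L=M+1,\qquad K=\big\lfloor M\sqrt{\bar n/8}\big\rfloor\ge1,\qquad D=\Big\lfloor\frac K{2M}\Big\rfloor,$$

$$\rho(\theta)=\frac{1-\cos\theta}{8M},\qquad\Phi(\theta)=\sum_{|k|\le D}\Big(1-\frac{|k|}{D+1}\Big)e^{\mathrm ik\theta}.$$

Here $\Phi\ge0$ is the Fejér kernel, and $\Phi(0)=D+1$. Let $\mathcal U=\{2\pi j/L:0\le j<L\}$. Draw $\mathbf u$ uniformly from $\mathcal U^d$, once for the whole instance, and set $S=\{l:u_l=0\}$.

For real $\phi$, generate each sample as follows. Choose a fresh angle $\theta$ from $\{\phi+2\pi j/K:0\le j<K\}$ with probabilities $\Phi(\theta)/K$. These sum to $1$ by Lemma F1. Then draw the $x_l$ independently with

$$\mathbb P(x_l=1)=\rho(\theta-u_l).$$

The two instances are $\phi=0$ and $\phi=\pi/K$.

The average of $\mathbb P(\mathcal E)$ over $\mathbf u$ is $a(\phi)=\mathbb E_\theta(1-\rho(\theta)/L)^d$. For $\phi=0$, the angle $\theta=0$ alone gives $a(0)\ge(D+1)/K\ge1/(2M)$. For $\phi=\pi/K$, every possible angle satisfies $1-\cos\theta\ge2/K^2$. Since $L\le2M$,

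$$a(\pi/K)\le\exp\Big(-\frac d{8M^2K^2}\Big)\le\frac1{4M}.$$

Thus

$$a(0)-a(\pi/K)\ge\frac1{4M}.\tag{13}$$

**Step 3: one message barely depends on $\phi$.** Fix a quantizer $Q$ of an agent in the first group. View its batch as an element of $\mathcal X^d$, where $\mathcal X=\{0,1\}^M$. Given the angles $\boldsymbol\theta=(\theta_1,\dots,\theta_M)$, the joint law of the batch and $\mathbf u$ is $P_{\boldsymbol\theta}^{\otimes d}$, where

$$P_{\boldsymbol\theta}(\mathsf x,u)=\frac1L\prod_{k=1}^M\rho(\theta_k-u)^{\mathsf x_k}\big(1-\rho(\theta_k-u)\big)^{1-\mathsf x_k}.$$

Now let all $\theta_k$ have the same imaginary part $\pm y$, with $0<y\le1/(2M)$. We check Assumptions 1, taking the zero vector as the distinguished element.

The column sums are $1/L$. Each row has the form $L^{-1}R_{\mathsf x}(\pm\mathrm iy-u)$, where $R_{\mathsf x}$ is a trigonometric polynomial of degree at most $M<L$ that is nonnegative on $\mathbb R$. By Lemma F1, the row sums are nonnegative, so (a) holds. The same lemma gives (b) with $r=\cosh^2(My)\in(1,2]$. Finally, $|\rho(\theta_k-u)|\le(1+\cosh y)/(8M)\le0.27/M$, so

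$$L\sum_{\mathsf x\ne0}|P_{\boldsymbol\theta}(\mathsf x,u)|\le0.27\Big(1+\frac{0.54}M\Big)^{M-1}\le0.27\,e^{0.54}<\frac12.$$

This is (c). Since $1-1/r=\tanh^2(My)\le M^2y^2$, Theorem 1 gives

$$\|Q_\#P_{\boldsymbol\theta}^{\otimes d}\|_1\le e^{bM^2y^2},$$

where $Q_\#$ applies $Q$ to the batch and keeps $\mathbf u$.

For real $\phi$, the joint law of the message and $\mathbf u$ is

$$H(\phi)=\sum_{j_1,\dots,j_M=0}^{K-1}\Big(\prod_{k=1}^M\frac{\Phi(\theta_k)}K\Big)Q_\#P_{\boldsymbol\theta}^{\otimes d},\qquad\theta_k=\phi+\frac{2\pi j_k}K.$$

This is a vector-valued trigonometric polynomial with period $2\pi/K$, so $H(\phi)=\sum_jH_je^{\mathrm ijK\phi}$. Apply Lemma F1 to $\Phi$. On the lines $\operatorname{Im}\phi=\pm y$ we obtain

$$\|H(\phi)\|_1\le\cosh^M(Dy)\,e^{bM^2y^2}\le e^{Ky/2+bM^2y^2}.$$

Computing $H_j$ on the line $\operatorname{Im}\phi=-y\operatorname{sign}j$ gives $\|H_j\|_1\le e^{Ky/2+bM^2y^2-|j|Ky}$ for $j\ne0$. Hence

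$$\tfrac12\|H(0)-H(\pi/K)\|_1\le\sum_{j\text{ odd}}\|H_j\|_1\le\frac{2e^{bM^2y^2-Ky/2}}{1-e^{-2Ky}}.$$

Choose $y=\min\{1/(2M),\ K/(4bM^2)\}$ and put $\Gamma=Ky/4$. Then $bM^2y^2\le\Gamma$, and

$$\tfrac12\|H(0)-H(\pi/K)\|_1\le3e^{-\Gamma}.\tag{14}$$

For $\Gamma\ge1$ this follows from the previous display. For $\Gamma<1$ it holds because the left side is at most $1$.

**Step 4: conclusion.** Given the seed and $\mathbf u$, the messages are independent. The total variation distance between the two transcripts is therefore at most the sum of the distances for the single messages. Messages from the second group contribute zero.

The quantizers do not depend on $\mathbf u$, because the protocol is open-loop. Averaging over $\mathbf u$ and the seed, and using (14), bounds the mean distance by $3Te^{-\Gamma}$.

By (2) and (12), $|\mathbb E\hat p_n-\mathbb P(\mathcal E)|\le6\varepsilon$ on every instance. Since $\hat p_n\in[0,1]$, (13) yields

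$$\frac1{4M}\le12\varepsilon+3Te^{-\Gamma}.$$

With $\varepsilon\le1/(100M)$, this gives $N=MT\ge e^\Gamma/25$. Finally, $K^2\ge M^2\bar n/32$, so

$$\Gamma=\min\Big\{\frac K{8M},\ \frac{K^2}{16bM^2}\Big\}\ge\frac1{512}\min\Big\{\sqrt{\bar n},\ \frac{\bar n}b\Big\}.\qquad∎$$

## G Proof of Corollary 1

Each index can be generated by selecting a uniformly random sample of the batch and applying (5). Put the selections and the Gumbel variables in the seed. A given sample is selected at least $j$ times with probability at most $\binom{M_2}jM_1^{-j}\le1/j!$. If this happens to no sample, an open-loop $(1,j\lceil\log_2n\rceil)$-protocol reproduces the transcript.

Take $j=\lceil\sqrt n/\ln n\rceil$, so that $\ln j!=\Omega(\sqrt n)$. If $N>j!/200$, we are done. Otherwise the simulation fails with probability at most $1/200$. By (4), it then satisfies (2) with accuracy $1/100$. It uses $O(\sqrt n)$ bits per sample, so Theorem 3 gives the claim. ∎

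## H Proof of Theorem 4

**Part (i).** Take $\gamma=0$. Add a coordinate that makes $y$ a unit vector and is zero on the atoms. The differences

$$c_l-c_n=\tfrac14(\|z_l\|_2^2-\|z_n\|_2^2)-\tfrac12\langle y,z_l-z_n\rangle$$

are unchanged. For each sample, the seed draws standard Gaussian vectors $\zeta_1,\dots,\zeta_b$, and the agent sends the signs of $\langle\zeta_k,y\rangle$. The vector

$$\hat y=\frac{\sqrt{\pi/2}}b\sum_k\operatorname{sign}\langle\zeta_k,y\rangle\,\zeta_k$$

has mean $y$, and each $\langle\hat y-y,z_l-z_n\rangle$ is sub-Gaussian with parameter $O(b^{-1/2})$. Computing $\Delta$ from $\hat y$ therefore estimates (6) with bias at most $1/J+O(\sqrt{(\ln n)/b})$. For a suitable $b=O(\varepsilon^{-2}\ln n)$, this is at most $\varepsilon/8$. Now apply (11) with $B=2$, and then Lemma 1.

**Part (ii).** Theorem 1.1 of [21] gives constants $w$ and $c_0>0$, depending on $\eta$, with the following property. For every $q$, some DNF formula $f:\{\pm1\}^q\to\{0,1\}$ of width at most $w$ has approximate degree $k\ge c_0q^{1-\eta/4}$. Here $k$ is the least degree of a polynomial within $1/3$ of $f$ at every point.

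For $q\ge w$, we may split terms so that each involves exactly $w$ variables. By linear programming duality, there are distributions $\chi_0,\chi_1$ on $\{\pm1\}^q$ whose moments of degree less than $k$ agree and which satisfy $\mathbb E_{\chi_1}f-\mathbb E_{\chi_0}f\ge2/3$.

*The two instances.* Draw $v\in\{1,2\}^q$ and $\sigma\in\{\pm1\}^q$ uniformly, once. In instance $h\in\{0,1\}$, generate $x\in\{\pm1\}^{q\times2}$ by drawing $t\sim\chi_h$, setting $x_{j,v_j}=\sigma_jt_j$, and filling the other entries with independent uniform signs.

Let $A$ be a set of uniform measure $\alpha$, and write $v(B)=\{(j,v_j):j\in B\}$. The probabilities of $A$ in the two instances differ by

$$\sum_{|B|\ge k}\Big(\mathbb E_{\chi_1}\prod_{j\in B}t_j-\mathbb E_{\chi_0}\prod_{j\in B}t_j\Big)\Big(\prod_{j\in B}\sigma_j\Big)\widehat{\mathbf 1_A}(v(B)).$$

Each value of $v(B)$ has probability $2^{-|B|}$. By orthogonality in $\sigma$ and Parseval's identity, the mean square of this difference is at most $4\cdot2^{-k}\alpha$. Summing over the $2^b$ cells of a quantizer bounds the mean total variation distance for one message by $2^{(b-k)/2}$.

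*The geometry.* Work in $\mathbb R^{2q}\oplus\mathbb R^{4q}\oplus\mathbb R$. Consider a term of $f$ that requires $t_j=\tau_j$ for $j\in B$. For each such term and each choice of $(v'_j,\sigma'_j)_{j\in B}$, create the unit atom $(z',z'',0)/\sqrt{2w}$, where

$$z'=\sum_{j\in B}\tau_j\sigma'_j\,e_{j,v'_j},\qquad z''=\sum_{j\in B}e_{j,v'_j,\sigma'_j}.$$

There are at most $(8q)^w$ such atoms, and they do not depend on $(v,\sigma)$. Put $s=\sum_{j=1}^qe_{j,v_j,\sigma_j}$. Split the agents as in Appendix F, and give the two groups the samples

$$\frac{(x,0,0)}{3\omega\sqrt{2q}}\qquad\text{and}\qquad\frac{(0,s,0)}{3(1-\omega)\sqrt{2q}}.$$

Both lie in the unit ball. Up to a common constant, the weighted cost of an atom is

$$\tfrac14-\kappa\big(\langle x,z'\rangle+\langle s,z''\rangle\big),\qquad\kappa=\frac1{12\sqrt{qw}}.$$

The bracket is an integer and is at most $2w$. It equals $2w$ for some atom exactly when $f(t)=1$. Add an atom $z_n$ on the last axis with $\frac14\|z_n\|_2^2=\frac14-\kappa(2w-\frac12)$, which is possible for large $q$. The argument for (12) gives

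$$F(p)-F^*\ge\tfrac\kappa2\,\big|p_n-\mathbb P(f(t)=0)\big|.$$

Step 4 of Appendix F now yields $2/3\le4\varepsilon/\kappa+N2^{(b-k)/2}$. Choose $q=\lfloor1/(144^2w\varepsilon^2)\rfloor$, so that $\kappa\ge12\varepsilon$. Then

$$b+2\log_2(3N)\ge k=\Omega(\varepsilon^{-2+\eta/2}),$$

which proves the claim for small $\varepsilon$. ∎

## I Additional Results

Some restriction on the batch size in Theorem 3 is necessary. Large batches can agree on a common description of the distribution by correlated sampling, an idea used in private learning [12].

**Proposition 2.** *There is an $\varepsilon$-accurate open-loop $(M,1)$-protocol in which both $M$ and $N$ are polynomial in $n/\varepsilon$.*

*Proof.* Take $\gamma=0$. A *sketch* $s$ is a list of $t_0$ vectors from $\mathcal J^d$, and $\psi_s$ is (6) with the expectation taken over this list. By (11), for a suitable $t_0=O(n\ell/\varepsilon^2)$, every $\mu$ has a sketch with $\|\psi_s-\psi_\mu\|_\infty\le\varepsilon/16$. A sketch is described by $B_0=t_0db_0$ bits.

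Put $\tau=16B_0/\varepsilon$. Let the seed contain independent Gumbel variables $G_s$, one for each sketch, and define

$$s(\psi)=\arg\max_s\big\{G_s-\tau\|\psi_s-\psi\|_\infty\big\}.$$

The sketch $s(\psi_\mu)$ has a Gibbs distribution on at most $2^{B_0}$ points. Its expected error is therefore at most $\varepsilon/16+B_0/\tau=\varepsilon/8$.

For each $s$, the probability of winning by a margin $a$ is at least $e^{-a}$ times the probability of winning. So the winning margin is at most $a$ with probability at most $a$. Hence, for fixed $\psi$,

$$\mathbb P\big(s(\psi)\ne s(\psi_\mu)\big)\le2\tau\|\psi-\psi_\mu\|_\infty.$$

For $k=1,\dots,B_0$, the agent computes the empirical version $\psi^{(k)}$ of (6) on a fresh batch and sends the $k$-th bit of $s(\psi^{(k)})$. By (11), these bits spell $s(\psi_\mu)$ except with probability $O(\tau B_0\sqrt{n\ell/M})$. For a suitable $M=O(n\ell B_0^4/\varepsilon^4)$, this is at most $\varepsilon/16$.

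Decode an invalid string as an arbitrary sketch. Every sketch has error at most $2$, so the expected error is at most $\varepsilon/4$, and Lemma 1 applies. ∎
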